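# Nearly Strategyproof, Nearly Optimal Classification with Shared Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification with shared inputs, $n$ self-interested agents label the same points, and a mechanism without payments selects a classifier from a fixed class. A random dictator approximates the optimal risk within a factor of 3. For large $n$ and general classes, no strategyproof mechanism does substantially better.

We show that this barrier disappears if a lie may remove a vanishing fraction of the liar's risk, and we determine the trade-off up to constant factors. For every concept class and $n$ equally weighted agents, we give a randomized $(1+\varepsilon)$-approximation mechanism in which a lie removes at most a fraction
$$O\!\left(\frac{\sqrt{\log(1/\varepsilon)}}{\varepsilon n}\right)$$
of the liar's expected risk. Neither guarantee has an additive term, and neither depends on the class or the number of points. In the worst case over classes the bound is tight, including the logarithm, for $\varepsilon\le 1/16$ and $n\ge \ln(1/\varepsilon)/\varepsilon$. No such class-independent result holds without shared inputs, or for general metric losses. We also give additive guarantees for learning classes of finite VC dimension from samples.

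## 1 Introduction

People who supply training labels often have to live with the classifier that results. If they disagree, each has a reason to distort his labels. A decision-maker who cannot pay them must control these incentives through the choice of learning algorithm.

We consider two settings. In the *decision-theoretic* setting the input points are fixed, and an agent's *risk* is the fraction of them on which the classifier contradicts him. In the *learning-theoretic* setting, risk is measured under a distribution and the mechanism sees labels only on a sample. In both, the goal is low average risk.

**Previous work on strategyproof classification.** Meir, Procaccia and Rosenschein [2009] introduced the assumption that all agents care about the same inputs. They proved that letting a random agent choose the classifier is strategyproof (SP) and gives a 3-approximation for every concept class. With equal weights the ratio is $3-2/n$. Meir, Almagor, Michaely and Rosenschein [2011] proved a matching lower bound; see also [Meir et al., 2012].

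For sampled data, Meir et al. [2009] followed Dekel et al. [2008] in considering agents who do not lie for a gain of at most $\varepsilon$. They used this tolerance to absorb sampling error, and obtained risk $3\cdot\mathrm{OPT}+\varepsilon$. We ask how much tolerance is needed to remove the factor of 3 itself.

**Rich concept classes: A motivating example.** Suppose that the members of an online community label a common collection of posts in order to train a moderation model. A random dictator discards the work of all members but one. General methods for limiting an individual's influence use everyone's labels, but their error bounds scale like the dimension of the model divided by the number of members. For a large model these bounds are vacuous. They are also additive, so they say little when the members mostly agree and the optimal risk is small.

**Overview of our results.** Call a mechanism *relatively $\delta$-SP* if no lie removes more than a $\delta$ fraction of the liar's expected risk. For $n$ equally weighted agents, Section 2 proves the following.

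- With shared inputs, every concept class has a $(1+\varepsilon)$-approximation mechanism that is relatively $\delta$-SP for $\delta=O(\sqrt{\log(1/\varepsilon)}/(\varepsilon n))$ (Theorem 2.3). The result extends to weighted agents, to coalitions, and to $\ell_1$-embeddable losses on finite label sets.
- For $\varepsilon\le1/16$ and $n\ge\ln(1/\varepsilon)/\varepsilon$, some concept class requires this value of $\delta$, up to a constant factor (Theorem 2.6).
- The best ratio achievable for all classes tends to 3 if $\delta=o(1/n)$, and to 1 if $\delta=\omega(1/n)$ (Theorem 2.8).
- Without shared inputs, or with a general metric loss, $\varepsilon$ and $\delta$ cannot both vanish uniformly over classes (Theorem 2.9).

The analysis of the random dictator uses only the triangle inequality. The last result shows that shared inputs provide more than this.

Section 3 treats classes of finite VC dimension under a known input distribution. If there are at least $4/\varepsilon^2$ equally weighted agents, and they do not lie for a gain of at most $\varepsilon$, then the bound $3\cdot\mathrm{OPT}+\varepsilon$ improves to $\mathrm{OPT}+\varepsilon$.

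**Related work.** Approximate dominance was studied by Schummer [2004], and in voting by Birrell and Pass [2011]. Our relative notion is the cost version of the incentive ratio [Chen et al., 2011]. El-Mhamdi et al. [2023] study multiplicative gains for the geometric median.

The closest general technique is the exponential mechanism of McSherry and Talwar [2007]. For a finite class $\mathcal C$ it is relatively $\delta$-SP with additive excess risk $O(\log|\mathcal C|/(\delta n))$. Its approximation ratio is unbounded, since it errs even when $\mathrm{OPT}=0$. Dagan and Feldman [2020] construct learners whose prediction at every point is stable under a change of one example. Their bounds are additive and nearly linear in the VC dimension, and they show that this dependence is necessary for pointwise stability. Other work changes the model: Nissim et al. [2012] let the mechanism restrict the agents' later actions, and Balkanski and Zhu [2024] give it advice.

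We borrow three ideas. Strongly convex regularization gives stability [Bousquet and Elisseeff, 2002]. A stable mechanism can be mixed with a truthful one [Nissim et al., 2012]. A sensitive statistic can be replaced by a smooth envelope [Nissim et al., 2007]. The work here lies in removing both the dimension and all additive error, at the optimal rate.

## 2 The Decision-Theoretic Setting

Let $X$ be a finite set of input points with positive masses $\mu(x)$, and write $\int f=\sum_x\mu(x)f(x)$. The usual choice is $\mu=1/|X|$, but the results of this section are invariant under rescaling. A *concept class* is a nonempty set $\mathcal C\subseteq\{0,1\}^X$. Copies of an input are treated as distinct points on which all concepts agree.

Agent $i\in\{1,\dots,n\}$ has a public weight $w_i>0$, with $\sum_iw_i=1$, and a private labeling $Y_i\in\{0,1\}^X$. A *dataset* is a profile $S=(Y_1,\dots,Y_n)$, and a *mechanism* $\mathcal M$ maps datasets to lotteries over $\mathcal C$.

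Put $d(f,g)=\int|f-g|$. For binary $Y$, the function $d(Y,\cdot)$ is affine on $[0,1]^X$. We may therefore identify a lottery with its mean $f\in\operatorname{conv}\mathcal C$, and the expected risk of agent $i$ is $R_i(f)=d(Y_i,f)$. With $p=\sum_iw_iY_i$, the *global risk* is
$$R_p(f)=\sum_iw_iR_i(f)=\int \big(p(1-f)+(1-p)f\big).$$
Let $c^*\in\mathcal C$ minimize $R_p$, and let $\mathrm{OPT}=R_p(c^*)$. The triangle inequality gives
$$|R_p(f)-R_p(g)|\le d(f,g)\le R_p(f)+R_p(g).$$

A mechanism is an *$\alpha$-approximation* if $R_p(\mathcal M(S))\le\alpha\cdot\mathrm{OPT}$ for every $S$. It is *relatively $\delta$-SP* if
$$R_i(\mathcal M(S'))\ge(1-\delta)\,R_i(\mathcal M(S))$$
whenever $S'$ differs from $S$ only in the report of agent $i$. Both risks refer to the labeling of $i$ in $S$. The case $\delta=0$ is strategyproofness in expectation. All constants hidden by asymptotic notation are absolute.

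### 2.1 A Stable Learner

Our first mechanism is nearly optimal, and it is stable up to a small additive term. Section 2.2 removes that term.

For $p\in[0,1]^X$, a binary $Z$ and $r\ge0$, define
$$D^p_r(Z)=\int\big(|p-Z|-r\big)_+,\qquad V^p_r=\min_{c\in\mathcal C}D^p_r(c),\qquad B^p=V^p_{1/8}.$$
Thus $D_r^p$ is the global risk after forgiving a dissenting weight of $r$ at each point. We omit the superscript $p$ when it is clear. The function $V_r$ is continuous and nonincreasing in $r$, and $V_0=\mathrm{OPT}$. Moreover,
$$\|p-p'\|_\infty\le w\quad\Longrightarrow\quad V^{p'}_{r+w}\le V^p_r. \tag{1}$$

Everything in this subsection is symmetric under exchanging the two labels at a point. We may thus assume that any one binary labeling is identically zero. Taking $Z=0$ and using $p\le\frac14+(p-\frac14)_+$ in $R_p(f)-R_p(0)=\int(1-2p)f$ proves that
$$R_p(f)-R_p(Z)\ge\tfrac12d(f,Z)-2D^p_{1/4}(Z)\qquad\text{for all }f\in[0,1]^X. \tag{2}$$

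Fix $0<\theta\le1/32$, and set
$$\tau=\theta^4,\qquad\Lambda=\ln(1+1/\tau),\qquad\eta=\theta/(\Lambda+1).$$
Then $\Lambda\ge1$ and $\theta\Lambda\le1/2$. Let $h(y)$ be $(y+\tau)\ln(y+\tau)$ minus the affine function that makes $h(0)=h(1)=0$. We have $h''(y)=1/(y+\tau)$, $h'(1)=1-\tau\Lambda\in[0,1]$ and $h'(0)=h'(1)-\Lambda$. Hence, on $[0,1]$,
$$-\Lambda\le h'\le1,\qquad-\min\{\Lambda y,\,1-y\}\le h(y)\le0. \tag{3}$$

**Mechanism 1** (Stable Learner). Given the mean label $p$:

1. Let $s$ be the least $r\in[0,1/8]$ with $\theta V_r\le V_{1/4-r}$. Put $\sigma=s+\theta$.
2. Let $q=\varphi_\sigma(p)$, where $\varphi_\sigma(y)$ is $(y-\sigma)/(1-2\sigma)$ clipped to $[0,1]$.
3. Return the minimizer $F[p]$ over $\operatorname{conv}\mathcal C$ of
$$\Phi(f)=R_q(f)+\int\Big((\theta q+\eta)\,h(f)+\big(\theta(1-q)+\eta\big)\,h(1-f)\Big).$$

The value $r=1/8$ always satisfies the condition in Step 1, and $\Phi$ is strictly convex, so the mechanism is well defined. Step 2 rounds near-unanimity to unanimity, which confines the changes in $q$ caused by a lie. Step 1 raises the rounding level when a small minority disputes a very large set of points.

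**Lemma 2.1.** *Let $F=F[p]$. Then*

*(a) $d(F,c)\le24D_{1/4-s}(c)\le24D_{1/8}(c)$ for every $c\in\mathcal C$;*

*(b) $R_p(F)\le(1+56\theta)\,\mathrm{OPT}$.*

*Proof.* By (3), the terms of $\Phi$ multiplied by $\theta$ total at least $-\theta R_q(f)$. Those multiplied by $\eta$ total at least $-\theta\int\min\{f,1-f\}\ge-\theta R_q(f)$. So $(1-2\theta)R_q\le\Phi\le R_q$, and therefore $R_q(F)\le(1+4\theta)\min_{\mathcal C}R_q$.

For binary $c$ we have $|q-c|=\varphi_\sigma(|p-c|)$. Since $\sigma\le1/4$, the function $\varphi_\sigma$ is nondecreasing and 2-Lipschitz, with $\varphi_\sigma(s)=0$ and $\varphi_\sigma(1/4)\le1/4$. Thus $R_q(c)\le2D^p_s(c)$ and $D^q_{1/4}(c)\le2D^p_{1/4}(c)$. The first of these gives, for every $c\in\mathcal C$,
$$R_q(F)-R_q(c)\le8\theta V_s\le8V_{1/4-s}. \tag{4}$$
Applying (2) to $q$ now yields $d(F,c)\le16V_{1/4-s}+8D^p_{1/4}(c)$, which implies (a).

For (b), suppose first that $s=0$. Then $|q-p|\le\theta$, so (4) and (a) give
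$$R_p(F)-\mathrm{OPT}\le R_q(F)-R_q(c^*)+2\theta\,d(F,c^*)\le56\theta\,\mathrm{OPT}.$$
If $s>0$, continuity and minimality give $V_{1/4-s}=\theta V_s\le\theta\,\mathrm{OPT}$. Let $c$ attain $V_{1/4-s}$. Part (a) gives $d(F,c)\le24\theta\,\mathrm{OPT}$. Since $R_p(c^*)\le R_p(c)$, (2) gives $d(c^*,c)\le4\theta\,\mathrm{OPT}$. Hence $R_p(F)\le(1+28\theta)\mathrm{OPT}$. ∎

**Lemma 2.2.** *If $\|p-p'\|_\infty\le w\le\theta/4$, then for every binary $Y$,*
$$d(Y,F[p])-d(Y,F[p'])\le O\!\left(\frac{w\sqrt\Lambda}{\theta}\right)\Big(d(Y,F[p])+\theta^2B^p\Big).$$

*Proof.* Assume $Y=0$. Let $f=F[p]$, $f'=F[p']$ and $\Delta=f'-f$, and let $s',q'$ be computed from $p'$. We must bound $-\int\Delta$, so we may assume $\int f'\le\int f$.

*The set on which $q$ changes.* If $s+w\le1/8$, then (1) gives
$$\theta V^{p'}_{s+w}\le\theta V^p_s\le V^p_{1/4-s}\le V^{p'}_{1/4-s-w}.$$
So $s'\le s+w$, which is also true if $s+w>1/8$. By symmetry, $|s-s'|\le w$. The function $\varphi_\sigma(y)$ is 2-Lipschitz in each of $y$ and $\sigma\le1/4$, so $|q-q'|\le4w$. Both $q$ and $q'$ vanish outside $W=\{x:p(x)>s+\theta/2\}$.

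Let $c$ attain $V_s$. By Markov's inequality and Lemma 2.1(a),
$$\tfrac\theta2\,\mu(W)\le D_s(Y)\le V_s+d(c,f)+d(f,Y)\le25V_s+\int f.$$
Since $V_s\le B/\theta$ and $\tau=\theta^4$,
$$U:=\int(f+f')+\tau\mu(W)=O\Big(\int f+\theta^2B\Big). \tag{5}$$

*The movement of the minimizer.* The derivative of the integrand of $\Phi$ with respect to $f$ is
$$\Gamma(q,f)=1-2q+(\theta q+\eta)h'(f)-\big(\theta(1-q)+\eta\big)h'(1-f).$$
It satisfies $|\partial\Gamma/\partial q|\le2+2\theta\Lambda\le3$ and $\partial\Gamma/\partial f\ge(\theta q+\eta)/(f+\tau)$. Optimality of $f$ and $f'$ gives
$$\int\Gamma(q,f)\Delta\ \ge\ 0\ \ge\ \int\Gamma(q',f')\Delta. \tag{6}$$
Put $\nu=f+f'+\tau$ and $E=\int(\theta q+\eta)\Delta^2/\nu$. Note that $\int_W\nu\le U$. By (6) and Cauchy–Schwarz,
$$
\begin{aligned}
E&\le\int\big(\Gamma(q,f')-\Gamma(q,f)\big)\Delta\le\int\big(\Gamma(q,f')-\Gamma(q',f')\big)\Delta\\
&\le12w\int_W|\Delta|\le12w\sqrt{UE/\eta}.
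\end{aligned}
$$
Consequently
$$\sqrt{UE}\le12wU/\sqrt\eta. \tag{7}$$

*The change in risk.* By (3), $\Gamma(0,0)\ge1-2\theta\ge1/2$. Let $\xi=\Gamma(0,f)-\Gamma(0,0)\ge0$. The first inequality in (6) implies
$$-\tfrac12\int\Delta\le\int\big(\Gamma(q,f)-\Gamma(0,0)\big)\Delta\le3\int q|\Delta|+\int\xi|\Delta|. \tag{8}$$
Since $\int q\nu\le U$, Cauchy–Schwarz and (7) give
$$\int q|\Delta|\le\sqrt{UE/\theta}\le12wU\sqrt{\Lambda+1}/\theta.$$
For the other term,
$$\xi=\eta\ln\Big(1+\frac f\tau\Big)+(\theta+\eta)\ln\frac{1+\tau}{1-f+\tau}\le3\theta\Lambda\min\{1,f/\tau\}.$$
Here the first logarithm is at most $\min\{\Lambda,f/\tau\}$, and the second is at most $\Lambda f$ by convexity. Thus $\xi^2\nu\le9\theta^2\Lambda^2(2f+f')$, and
$$\int\xi|\Delta|\le\sqrt{18\theta^2\Lambda^2UE/\eta}=O(\Lambda^2wU)=O(wU/\theta).$$
Substituting both estimates and (5) into (8) proves the lemma. ∎

### 2.2 Purely Multiplicative Guarantees

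Lemma 2.2 is not enough for an agent whose risk is far below $\theta^2B$. Occasionally using a random dictator gives every agent a floor on his risk, and this floor absorbs the additive term unless the agents' preferred concepts are tightly clustered. When they are clustered, we can afford to learn from those concepts instead of the labels. The difficulty is that agents can also manipulate the choice between these two options.

Let $c_i\in\mathcal C$ be the *favorite* of agent $i$, that is, a minimizer of $R_i$ chosen by a fixed tie-breaking rule. The random dictator returns $T=\sum_iw_ic_i$. For any $c\in\mathcal C$ we have $d(c_i,c)\le2R_i(c)$. In particular $d(T,c^*)\le2\,\mathrm{OPT}$, which is the argument behind the ratio of 3.

For $N>0$ let $d_N=\min\{1,d/N\}$, and let $d_0$ be the indicator of $d>0$. Each $d_N$ is a metric. We measure the dispersion of the favorites at scale $N$ by
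$$t_j(N)=\sum_kw_k\,d_N(c_j,c_k),\qquad t(N)=\sum_jw_jt_j(N).$$
The function $t$ is continuous and nonincreasing, with values in $[0,1]$. Finally, let $\omega(r)=(1-8r)_+^2$.

**Mechanism 2.** Compute $F=F[p]$, $G=F[T]$, and
$$u=\max_{0\le r\le1/8}\omega(r)\,t(V^p_r),\qquad a=\frac{u}{u+\theta}.$$
Return $\theta T+(1-\theta)\big(aF+(1-a)G\big)$.

The following is our main result.

**Theorem 2.3.** *There is an absolute constant $K$ with the following property. For every $\varepsilon\in(0,1/2]$, every concept class on shared inputs and all weights, Mechanism 2 with $\theta=\varepsilon/442$ is a $(1+\varepsilon)$-approximation. If $S'$ differs from $S$ only in the reports of a set $A$ of total weight $w$, then every $i\in A$ satisfies*
$$R_i(\mathcal M(S))-R_i(\mathcal M(S'))\le Kw\,\frac{\sqrt{\ln(1/\varepsilon)}}{\varepsilon}\cdot\max_{j\in A}R_j(\mathcal M(S)).$$
*In particular, for equal weights the mechanism is relatively $\delta$-SP with $\delta=K\sqrt{\ln(1/\varepsilon)}/(\varepsilon n)$.*

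For a coalition, the theorem bounds the relative gain of its worst-off member. We first record what small dispersion implies.

**Lemma 2.4.** *Let $N\ge0$ and $t=t(N)\le1/8$. There is $z\in\mathcal C$ such that*

*(a) $\sum_jw_jd_N(z,c_j)\le t$;*

*(b) $R_p(z)-R_p(c)\le t\,(N+d(z,c))$ for all $c\in\mathcal C$;*

*(c) $d(G,z)\le24tN$.*

*Proof.* By averaging, some favorite $z$ satisfies (a). Since $c_j$ minimizes $R_j$,
$$R_j(z)-R_j(c)\le\min\{d(z,c_j),d(z,c)\}\le d_N(z,c_j)\,(N+d(z,c)).$$
Averaging over $j$ gives (b). By (a), the agents with $d(z,c_j)>N$ have total weight at most $1/8$. Hence
$$D^T_{1/8}(z)\le\sum_{j:\,d(z,c_j)\le N}w_j\,d(z,c_j)\le tN,$$
and Lemma 2.1(a), applied to $T$, gives (c). ∎

*Proof of Theorem 2.3.* We treat approximation and incentives in turn.

*Approximation.* Let $t=t(\mathrm{OPT})$. Suppose $t\le1/8$, and apply Lemma 2.4 with $N=\mathrm{OPT}$. Part (b) gives $R_p(z)-\mathrm{OPT}\le t(2\,\mathrm{OPT}+R_p(z))$, so $R_p(z)\le(1+4t)\mathrm{OPT}$. Part (c) then gives $R_p(G)\le(1+28t)\mathrm{OPT}$. If instead $t>1/8$, Lemma 2.1(a) gives $d(G,c^*)\le24\,d(T,c^*)\le48\,\mathrm{OPT}$.

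In both cases $R_p(G)\le(1+384t)\mathrm{OPT}$. Taking $r=0$ shows that $u\ge t$, so $(1-a)t\le\theta$. Summing the contributions of $T$, $F$ and $G$, the ratio is at most
$$1+2\theta+56\theta+384\theta=1+\varepsilon.$$

*Incentives.* For large $K$ the claim is trivial when $w>\theta/4$, so assume $w\le\theta/4$. Primes denote quantities computed from $S'$. We have $\|p-p'\|_\infty\le w$ and $\|T-T'\|_\infty\le w$.

Write $F_j=R_j(F)$ and $F'_j=R_j(F')$, and likewise for $G$ and $T$. Let $H=\max_{j\in A}R_j(\mathcal M(S))$ and $\kappa=w\sqrt\Lambda/\theta$. We must show that the gain of $i$ is $O(\kappa H)$. For $j\in A$,
$$\theta T_j\le H,\qquad aF_j\le2H,\qquad(1-a)G_j\le2H. \tag{9}$$
The triangle inequality through $Y_i$ gives, for every $N\ge0$,
$$N\,t(N)\le\sum_{j,k}w_jw_k\,d(c_j,c_k)\le2T_i. \tag{10}$$
The gain of agent $i$ is at most
$$\theta(T_i-T_i')+a(F_i-F_i')_++(1-a)(G_i-G_i')_++(a'-a)_+G_i+(a-a')_+F_i.$$
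We bound these five terms.

*First term.* We have $d(Y_i,c_j)\le d(Y_i,T)+d(T,Y_j)+d(Y_j,c_j)\le T_i+2T_j$. So the term is at most $\theta\sum_{j\in A}w_j(T_i+2T_j)\le3wH$.

*Second term.* Let $B=B^p$. Since $u\le t(B)$, (10) gives $aB\le uB/\theta\le2T_i/\theta$. By Lemma 2.2 the term is $O(\kappa)(aF_i+2\theta T_i)=O(\kappa H)$.

*Third term.* We have $B^T\le d(T,c_i)\le2T_i$. By Lemma 2.2 the term is $O(\kappa)\big((1-a)G_i+2\theta^2T_i\big)=O(\kappa H)$.

*Fourth term.* Let $r$ attain the maximum defining $u$. Put $N=V^p_r\ge B$, $t=t(N)$ and $t_j=t_j(N)$. By (1), $u'\ge\omega(r+w)\,t'(N)$. This also holds when $r+w>1/8$, because $\omega$ then vanishes. Only pairs that meet $A$ can change in the sum defining $t(N)$, so
$$u-u'\le16w\sqrt{\omega(r)}\;t+2\omega(r)\sum_{j\in A}w_jt_j. \tag{11}$$
In particular $u-u'\le18w$, and by symmetry $|u-u'|\le18w$. Also,
$$|a-a'|=\frac{(1-a)|u-u'|}{u'+\theta}\le\frac{(1-a)|u-u'|}{\theta}. \tag{12}$$
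By (9), the fourth term is at most $36wH/\theta$.

*Fifth term.* This term needs the finer bound (11), because $a$ may be tiny. We claim that, for $j\in A$,
$$tF_i\le58T_i,\qquad t_jF_i\le49tF_i+G_i+66G_j. \tag{13}$$

Let $c$ attain $B$, so that $d(F,c)\le24B$. Every agent $k$ satisfies $R_k(Y_i)\le R_k(c)+d(c_k,Y_i)$, and therefore $R_p(Y_i)-R_p(c)\le T_i$. By (2), $d(Y_i,c)\le2T_i+4B$. Hence $F_i\le2T_i+28B$. Together with $B\le N$ and (10), this gives the first inequality in (13).

The second is immediate if $t>1/8$, since $t_j\le1$. Otherwise take $z$ from Lemma 2.4. By (2) and part (b) of that lemma,
$$\tfrac12d(z,c)-2B\le\tfrac18\big(N+d(z,c)\big),$$
so $d(z,c)\le6N$. Since $d(F,c)\le24N$ and $d(G,z)\le3N$, we get $F_i\le G_i+33N$. This settles the case $N=0$. For $N>0$, we use $d(c_j,z)\le2R_j(z)\le2G_j+48tN$ to obtain
$$t_j\le t+d_N(c_j,z)\le49t+\min\{1,2G_j/N\}.$$
Finally $\min\{1,2G_j/N\}(G_i+33N)\le G_i+66G_j$, which proves (13).

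Now use $2\sqrt{\omega(r)}\le\omega(r)/\theta+\theta$ and $\omega(r)t=u$ in (11). With (13), this gives
$$(u-u')_+F_i\le\frac{8w}\theta uF_i+464\,w\theta T_i+2\sum_{j\in A}w_j\big(49uF_i+G_i+66G_j\big).$$
Multiply by $(1-a)/\theta$, and note that $(1-a)u/\theta=a$. By (12) and (9), the fifth term is $O(wH/\theta)$.

All five terms are $O(\kappa H)$, and $\Lambda=O(\ln(1/\varepsilon))$. ∎

Since the theorem does not depend on the number of points, it extends to other losses.

**Corollary 2.5.** *The guarantees of Theorem 2.3 are achievable, with the same $K$, for shared inputs and any finite label set whose loss is a metric that embeds isometrically in $\ell_1$.*

*Proof.* Such a metric is a positive combination $\sum_J\lambda_J|\mathbf 1_J(y)-\mathbf 1_J(y')|$ over subsets $J$ of labels [Deza and Laurent, 1997]. Replace each point $x$ by points $(x,J)$ of mass $\mu(x)\lambda_J$, and encode a label $y$ by the bits $\mathbf 1_J(y)$. All risks are preserved. ∎

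Examples include multiclass 0-1 loss, absolute and Euclidean loss on finite label sets, and the Kendall distance between rankings. With a single input point, the corollary covers Kemeny rank aggregation and constrained single-facility location on finite subsets of Euclidean space of any dimension.

### 2.3 Lower Bounds

Throughout this subsection the weights are equal and $\delta\le1$. We use the following observation. If $k$ agents with the same labeling change their reports in a relatively $\delta$-SP mechanism, their common risk remains at least $(1-\delta)^k$ times its original value. To see this, change their reports one at a time.

**Theorem 2.6.** *Let $\varepsilon\le1/16$ and $n\ge\ln(1/\varepsilon)/\varepsilon$. There is a concept class on shared inputs for which every relatively $\delta$-SP $(1+\varepsilon)$-approximation mechanism has*
$$\delta=\Omega\!\left(\frac{\sqrt{\ln(1/\varepsilon)}}{\varepsilon n}\right).$$

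*Proof.* Let $\ell$ be the largest odd integer with $2^\ell\le1/(8\varepsilon)$, and let $k=\lceil4\varepsilon n/\ell\rceil$. Since $\ell\le4\varepsilon n$, we have $4\varepsilon n\le k\ell\le8\varepsilon n$ and $k\ell2^\ell\le n$.

Let $X$ consist of two copies $X_1,X_2$ of $\{\pm1\}^\ell$. Points of $X_1$ have mass $2^{-\ell}$ and points of $X_2$ have mass 1. (Duplicating the points of $X_2$ makes the masses uniform.) For each $b\in\{\pm1\}^\ell$ there is a concept $c_b$. It labels $x\in X_1$ positive when $\langle b,x\rangle>0$, and $x\in X_2$ positive when $x=b$. The correlation between a majority and one of its inputs is
$$\beta=2^{1-\ell}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}.$$

For each $j\le\ell$ and $e\in\{\pm1\}$, form a group $(j,e)$ of $k$ agents. The group has one of two labelings.

- A *mild* group labels $x\in X_1$ positive when $x_j=e$, and labels all of $X_2$ negative. Its risk under $c_b$ is $(3-\beta eb_j)/2$.
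- A *strong* group labels $x$ positive when $x_j=e$, in both copies. Its risk exceeds the mild risk by $2^{\ell-1}-1-eb_j$.

The other $n-2k\ell$ agents label everything negative, and have risk $3/2$ under every concept.

For $v\in\{\pm1\}^\ell$, let $S_v$ be the dataset in which each group $(j,v_j)$ is strong and each group $(j,-v_j)$ is mild. The sum of all risks under $c_b$ is
$$\tfrac32n+k\ell(2^{\ell-1}-1)-k\langle v,b\rangle.$$
Its minimum is attained at $b=v$ and is at most $2n$. The approximation guarantee thus forces $k(\ell-\mathbb E\langle v,b\rangle)\le2\varepsilon n$ on $S_v$. Hence $\mathbb E\langle v,b\rangle\ge\ell/2$.

Averaging over $v$ and over coordinates, we find an index $j$ and a setting of the other coordinates of $v$ with $m_+-m_-\ge1$. Here $m_e$ denotes $\mathbb Eb_j$ when $v_j=e$.

Let $m_0$ be $\mathbb Eb_j$ when both groups $(j,\pm1)$ are strong and all other groups are unchanged. From either of the two datasets, the mild group can reach this one by lying. Therefore
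$$3-\beta m_0\ge(1-\delta)^k(3-\beta m_-),\qquad3+\beta m_0\ge(1-\delta)^k(3+\beta m_+).$$
Adding gives $6\ge(1-k\delta)(6+\beta)$, so
$$k\delta\ge\beta/7. \tag{14}$$
It follows that $\delta\ge\sqrt\ell/(80\varepsilon n)$, and $\ell=\Theta(\ln(1/\varepsilon))$. ∎

To locate the point at which the ratio of 3 gives way, we use the known bound for exact strategyproofness.

**Theorem 2.7** (Meir, Almagor, Michaely and Rosenschein [2011]). *For every $k\ge2$ and $\alpha<3-2/k$, there is a concept class for which no randomized SP mechanism for $k$ equally weighted agents is an $\alpha$-approximation on all datasets with shared inputs.*

Let $\alpha(n,\delta)$ be the supremum, over $X$ and $\mathcal C$, of the best ratio of a relatively $\delta$-SP mechanism for $n$ agents.

**Theorem 2.8.** *If $n\delta_n\to\infty$, then $\alpha(n,\delta_n)\to1$. If $n\delta_n\to0$, then $\alpha(n,\delta_n)\to3$.*

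*Proof.* The first statement follows from Theorem 2.3. For the second, the random dictator gives $\alpha(n,\delta_n)\le3$. Suppose that $\alpha(n,\delta_n)<\alpha<3$ for infinitely many $n$, and choose $k$ with $3-2/k>\alpha$.

Fix $X$ and $\mathcal C$. For each such $n$, take a relatively $\delta_n$-SP $\alpha$-approximation and split the agents into $k$ nearly equal blocks. Letting each block submit one common report defines a mechanism for $k$ agents. A lie leaves the liar at least a fraction $(1-\delta_n)^n$ of his risk, and this fraction tends to 1.

There are finitely many profiles and concepts, so a subsequence of these mechanisms converges. Its limit is an SP $\alpha$-approximation for $k$ equally weighted agents. As $X$ and $\mathcal C$ were arbitrary, this contradicts Theorem 2.7. ∎

Finally, we consider two neighboring models. In the first, each agent's risk is measured on his own public set of points. In the second, reports and concepts are points of an arbitrary metric space, and risk is distance. The random dictator is still a 3-approximation in the second model.

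**Theorem 2.9.** *In each of these two models, for every even $n$, there is a class for which every relatively $\delta$-SP $13/12$-approximation has $\delta\ge1/7$.*

*Proof.* Let $\ell=n/2$. Index the concepts by $b\in\{\pm1\}^\ell$ and the agents by pairs $(j,e)$. Agent $(j,e)$ has cost 1 if $b_j=e$. Otherwise his cost is 2 if he is mild and 3 if he is strong.

Define $S_v$ as before. The total cost is $(7\ell-\langle v,b\rangle)/2$, with minimum $3\ell$. A ratio of $13/12$ therefore forces $\mathbb E\langle v,b\rangle\ge\ell/2$. A mild agent has cost $(3-eb_j)/2$, so the derivation of (14) applies with $k=\beta=1$.

To realize these costs in a metric space, use them as the distances between types and concepts. Put distance 2 between distinct types and between distinct concepts.

To realize them by classification, give the two agents with index $j$ six points of their own. Concept $b$ labels four of these according to $b_j$, and labels the other two negative. A strong agent labels the first four according to $e$, and both others positive. A mild agent labels exactly three of the first four according to $e$, and exactly one of the others positive. The numbers of errors are twice the stated costs. ∎

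## 3 The Learning-Theoretic Setting

Now let the input space be arbitrary. As in Meir et al. [2009], the agents share a commonly known distribution $\mathcal D$, and $R_i(c)=\Pr_{x\sim\mathcal D}[c(x)\ne Y_i(x)]$. We take equal weights, and put $R=\frac1n\sum_iR_i$ and $\mathrm{OPT}=\inf_{\mathcal C}R$. We make the usual measurability assumptions.

We adopt the *$\varepsilon$-truthfulness assumption*: an agent reports truthfully if no lie lowers his expected risk by more than $\varepsilon$. This requirement is additive, so the standard stability argument for quadratic regularization suffices. Shared inputs allow one regularizer to control the true risks of all agents at once.

**Mechanism 3.**

1. Give each agent $m$ points drawn i.i.d. from $\mathcal D$. In the *common* version all agents receive the same sample. In the *split* version their samples are independent.
2. Form a finite set $\mathcal C_0\subseteq\mathcal C$ with one representative for each labeling of the drawn points that $\mathcal C$ realizes.
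3. Collect the labels. Let $\widehat R$ be the average empirical risk and $\widehat{\mathcal D}$ the empirical distribution of the points.
4. Return a lottery over $\mathcal C_0$ whose mean $f$ minimizes $\widehat R(f)+\frac\varepsilon4\|f\|^2$, where $\|f\|^2=\mathbb E_{\mathcal D}f^2+\mathbb E_{\widehat{\mathcal D}}f^2$.

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$, and let $\mathcal C$ have finite VC dimension $\mathrm{VC}\ge1$.*

*(a) For every sample and all reports of the others, a lie changes the liar's true risk by at most $4/(\varepsilon n)$ in the common version, and by at most $2/\sqrt{\varepsilon n}$ in the split version.*

*(b) Under $\varepsilon$-truthfulness, the common version has expected risk at most $\mathrm{OPT}+\varepsilon$ for $n\ge4/\varepsilon^2$ and a suitable $m=O(\mathrm{VC}/\varepsilon^2)$. The split version has the same guarantee for $n\ge4/\varepsilon^3$ and a suitable $m=O(1+\mathrm{VC}/(\varepsilon^2n))$.*

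*Proof.* Let $f,f'$ be the outputs before and after agent $i$ lies, and put $\Delta=f'-f$. By strong convexity, each of the two objectives is larger by at least $\frac\varepsilon4\|\Delta\|^2$ at the other's minimizer than at its own. Add these inequalities. The objectives differ only in the term of agent $i$, so
$$\frac\varepsilon2\|\Delta\|^2\le\frac2n\cdot\frac1m\sum_{x\in X_i}|\Delta(x)|,$$
where $X_i$ is his sample. The average on the right is at most 1, and in the common version it is at most $\|\Delta\|$. Since $|R_i(f')-R_i(f)|\le\mathbb E_{\mathcal D}|\Delta|\le\|\Delta\|$, part (a) follows.

Under the conditions of (b), the gain is at most $\varepsilon$, so the agents are truthful. The regularizer lies in $[0,\varepsilon/2]$, and hence
$$R(f)\le\mathrm{OPT}+\varepsilon/2+2\sup_{c\in\mathcal C}|R(c)-\widehat R(c)|.$$
For $M$ independent labeled examples, not necessarily identically distributed, symmetrization and the VC bound on Rademacher averages bound the expected uniform deviation by $O(\sqrt{\mathrm{VC}/M})$ [Vershynin, 2018]. In the common version, apply this to each agent with $M=m$ and average. In the split version, apply it with $M=nm$. The stated values of $m$ make the expected supremum at most $\varepsilon/4$. ∎

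The required number of agents does not depend on $\mathcal C$. The split version also divides the labeling work among the agents, whereas a dictator must supply an entire training set.

## 4 Discussion

Theorems 2.3 and 2.6 determine, up to constants, how much manipulability must be tolerated in the worst case for near-optimal classification by many agents with shared inputs. At any fixed accuracy, a tolerance proportional to the agent's own weight suffices, however rich the concept class. Theorem 2.8 shows that a tolerance of smaller order leaves the factor of 3 intact.

Our mechanisms make lies nearly worthless, but they do not make truth-telling dominant. The accuracy guarantees assume truthful reports, and we prove nothing about equilibria among agents who pursue arbitrarily small gains. We have not optimized the constants or studied running time.

Two questions remain. The first is to characterize the metric losses that admit a class-independent theorem; $\ell_1$ metrics do, and general metrics do not. The second is whether the gain in the split version of Mechanism 3 can be reduced to order $1/(\varepsilon n)$ without collecting more labels.
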